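# Towards a bandit strategy that matches the best-tuned equal-allocation trial: an asymptotic price of log K / (3 log log K) for K Gaussian options

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to choose among $K$ practices is to test them in equal proportions and then keep the apparent winner (Explore-Then-Commit, ETC). Bandit algorithms are expected to lose less, yet in simulations a well-chosen trial length sometimes wins. We ask whether one bandit strategy can match ETC when the length of ETC is tuned to the true instance. We consider Gaussian rewards of known common variance, observed one at a time, with a known horizon $T$.

As $K\to\infty$, and uniformly over $T\ge K\log^6K$, the smallest achievable worst-case ratio between the two regrets is
$$(1+o(1))\,\frac{\log K}{3\log\log K}.$$
Hence no strategy stays within a factor independent of $K$. For long horizons, the lower bound extends to Bernoulli rewards, Conditional Value-at-Risk regret and batches of fixed size. With two Gaussian options the conclusion is reversed: an explicit rule strictly beats every ETC, for every even $T\ge200$ and every nonzero gap of at most one standard deviation.

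## 1 Introduction

Comparing crop management practices on farms has a cost, because every trial of a poor practice is a loss for a farmer. The customary design tests all practices equally for a fixed time and then recommends the best one. A bandit algorithm instead revises its allocation as results arrive, in order to reduce the total loss, called the regret (Lattimore and Szepesvári, 2020).

Gautron et al. (2022) compared the two approaches on simulated maize fertilization in southern Mali. Their bandit algorithm, `BCB`, beat ETC under risk-averse criteria. Under the risk-neutral criterion, ETC with three years of trials performed best. They suggested that this length happened to suit the instance, and noted that a good length cannot be known in advance. This leaves open whether the defeat was avoidable: a better algorithm might never lose to ETC, however fortunate the choice of its length.

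Asymptotic theory encourages that hope. For two Gaussian options with gap $\Delta$, ETC tuned to $\Delta$ has regret equivalent to $4\log T/\Delta$, whereas an adaptive strategy that does not know $\Delta$ can reach $2\log T/\Delta$ (Garivier et al., 2016). Such results fix the instance and let the horizon grow. They do not compare the strategies over all instances at a given horizon.

The objective of this paper is to make that comparison in the Gaussian model. We prove that with many options every strategy loses to tuned ETC on some instance, and we determine the unavoidable factor asymptotically, including its constant. We also prove that with two options, moderate gaps and an even number of at least 200 trials, tuned ETC can be beaten uniformly.

## 2 Methods

### 2.1 The identification problem

Option $k\in\{1,\dots,K\}$ gives independent rewards of law $\mathcal N(\mu_k,1)$, with $\mu\in\mathbb R^K$ unknown. A strategy $\pi$ makes $T\ge K$ trials and observes each reward before the next trial. It may randomize, and it knows $K$ and $T$. Let $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$, and let $N_k$ be the number of trials of option $k$. The regret is
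$$R^\pi(\mu)=\sum_k\Delta_k\,\mathbb E[N_k].$$
Because the variances are equal, gaps in Conditional Value-at-Risk (CVaR) equal gaps in mean. So $R^\pi$ is also the CVaR regret used by Gautron et al. (2022), at every level $\alpha$.

Throughout the paper,
$$\ell=\log K,\qquad \lambda=\log\log K,\qquad h=T/K .$$
The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Z$ is a standard normal variable.

### 2.2 Identification strategies

**Equal-allocation strategy.** For an integer $1\le n\le h$, $\mathrm{ETC}(n)$ tries each option $n$ times and then keeps the one with the highest sample mean. If $P_k$ is the probability that it keeps option $k$, its regret is
$$R_n(\mu)=n\sum_k\Delta_k+(T-Kn)\sum_kP_k\Delta_k .$$

**Index routine.** We use a version of MOSS (Audibert and Bubeck, 2009). For a set $\mathcal A$ of options and $g>0$, the routine $\mathrm{MOSS}(\mathcal A,g)$ starts with no data and tries each option once, in random order. It then always tries the option with the largest index
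$$I_k(j)=\hat\mu_{k,j}+B_g(j),\qquad B_g(j)=\sqrt{\tfrac2j\log_+(g/j)},$$
where $j$ is the number of trials of $k$ so far and $\hat\mu_{k,j}$ is their mean.

**Bandit strategy for many options.** The strategy `StD` (Screen-then-Decide) is defined for large $K$. If $h<2\lambda^3$, it plays uniformly at random. Otherwise it sets
$$\Lambda=\ell^2/\lambda^8,\qquad g=\lceil\max(\lambda^3,h/\Lambda)\rceil,\qquad j_1=\lfloor g/\lambda^3\rfloor,\qquad Q=e^{\lambda^2},$$
so that $g\le h$, and proceeds as follows.

1. Run $\mathrm{MOSS}(\{1,\dots,K\},g)$ for $Kg$ trials. Declare the instance *crowded* if at least $K/Q$ options received more than $j_1$ trials.
2. If it is not crowded, run $\mathrm{MOSS}(\{1,\dots,K\},h)$ until the end.
3. If it is crowded, let $J$ be the option used in a uniformly drawn trial of step 1. Independently, draw a uniform set $S$ of $\lceil\sqrt K\rceil$ options. Run $\mathrm{MOSS}(S\cup\{J\},T)$ until the end.

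**Bandit strategy for two options.** Let $T$ be even. The strategy `Pair` tries the options in pairs. After $j$ pairs, $Y_{2j/T}$ is the sum of the reward differences (option 1 minus option 2), divided by $\sqrt T$. Successive values are joined by independent Brownian bridges. Define
$$\psi(z)=\int_0^\infty y\cosh(yz)e^{-y^2/2}\,dy=1+z\,\frac{\Phi(z)-1/2}{\varphi(z)}=1+z^2+\frac{z^4}3+\frac{z^6}{15}+\cdots$$
and
$$\tau=\inf\{t>0:\ t\,\psi(Y_t/\sqrt t)\ge1\}\le1 .$$
After the pair during which $\tau$ occurs, `Pair` keeps option 1 if $Y_\tau>0$ and option 2 otherwise.

### 2.3 Measure of performance

The benchmark is ETC with the best length for the true instance, $R^\star(\mu)=\min_nR_n(\mu)$. We study
$$\rho(K,T)=\inf_\pi\sup_\mu\frac{R^\pi(\mu)}{R^\star(\mu)},$$
where $\mu$ ranges over vectors whose coordinates are not all equal. Unless stated otherwise, $o(\cdot)$ refers to $K\to\infty$, uniformly over $\mu$ and over the stated range of $T$.

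## 3 Results

All proofs are in the Supplementary Materials.

### 3.1 Many options

**Theorem 1 (Lower bound).** *Let $K$ be large and $T\ge K\log^6K$. For every strategy $\pi$ there is a Gaussian instance $\mu$, with all gaps at most 1 and $R^\star(\mu)>0$, such that*
$$R^\pi(\mu)\ge(1-o(1))\,\frac{\log K}{3\log\log K}\,R^\star(\mu).$$

**Theorem 2 (Upper bound).** *For all $T\ge K$ and all Gaussian instances $\mu\in\mathbb R^K$,*
$$R^{\mathtt{StD}}(\mu)\le(1+o(1))\,\frac{\log K}{3\log\log K}\,R^\star(\mu).$$

Together they give
$$\rho(K,T)\sim\frac{\log K}{3\log\log K}\qquad\text{uniformly over }T\ge K\log^6K .$$
The lower bound also holds in the bounded, batched setting for which `BCB` was designed.

**Corollary 3.** *Fix $\alpha\in(0,1]$ and a batch size $F$. Consider Bernoulli rewards and the $\mathrm{CVaR}_\alpha$ regret. Let ETC explore for a whole number of batches and keep the option with the highest empirical CVaR. Then the corresponding ratio satisfies*
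$$\liminf_{T\to\infty}\rho(K,T)\ge(1-o(1))\,\frac{\log K}{3\log\log K}.$$

### 3.2 Two options

**Theorem 4.** *Consider two Gaussian options with gap $\Delta>0$, and an even horizon $T$. Then $R^{\mathtt{Pair}}<R^\star+\Delta$. If moreover $T\ge200$ and $\Delta\le1$, then $R^{\mathtt{Pair}}<R^\star$.*

The instances in Theorem 1 also have gaps at most 1. The opposite conclusions of the two theorems therefore come from the number of options.

## 4 Discussion

### 4.1 Benefits from an adaptive identification strategy

**Practical perspective.** Tuned ETC is strong when many practices are about equally good. A poor practice is then kept only if it beats the luckiest of many good ones. Its chance of being kept starts to fall after about $1/(\Delta^2\log K)$ trials, well before the $1/\Delta^2$ trials needed to estimate its own gap. An adaptive strategy cannot stop so early. It must also do well on the instance in which that practice is the only outstanding one.

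**Theoretical perspective.** The effect disappears if the instance is fixed and $T\to\infty$. In that limit $R^\star=O(\log T)$, and Lemma A.1 forces $n\Delta_k^2\ge(2-o(1))\log T$ for every suboptimal $k$. Tuned ETC then cannot improve on the bound of Lai and Robbins (1985). Theorem 1 shows that this ranking is not uniform over instances.

Several earlier results are close in spirit.

- Lattimore (2018) constructed a strategy that satisfies, up to constants, the finite-time guarantees of both UCB and MOSS. It adapts its confidence level to the number of competitive options, an idea that the test in `StD` uses in a coarse form. Theorem 1 shows that tuned ETC cannot be added to such a list of guarantees.
- Zhu and Nowak (2020) proved that minimax rates cannot adapt to an unknown number of best options. They and Bayati et al. (2020) use subsampling, as in step 3 of `StD`. Our benchmark is not allowed to subsample, and it must try all options equally.
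- For two options, sequential stopping goes back to Anscombe (1963), and Lai et al. (1980) studied it alongside the fixed design tuned to the gap. Paired sequential rules can at best tie with that design to first order in $\log T$ (Garivier et al., 2016). Theorem 4 gives a strict inequality at finite horizons.

### 4.2 Limits and possible improvements

Theorems 1 and 2 are asymptotic in $K$, and their error terms vanish very slowly. They give no numerical conclusion for the ten practices of Gautron et al. (2022). The parameters of `StD` were chosen for the proof and are not meant for field use.

The upper bounds assume Gaussian rewards of known variance, immediate feedback and a known horizon. We have not determined the smallest $K$ at which uniform dominance fails, nor whether another rule removes the restrictions in the second part of Theorem 4.

## 5 Conclusion

We examined whether a bandit strategy can always match an equal-allocation trial of ideal length, for Gaussian rewards. With two options it can, for gaps up to one standard deviation and even horizons of at least 200. With many options and $T\ge K\log^6K$ it cannot, and the best possible factor is asymptotically $\log K/(3\log\log K)$. In that regime, losing to ETC on some instance is a feature of every algorithm.

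---

# Supplementary Materials

The letter $C$ denotes absolute constants. In Sections B and C, $K$ exceeds a sufficiently large absolute constant.

## A Properties of the algorithms

### A.1 Selection by ETC

Let $Z_1,\dots,Z_m$ be independent standard normal variables, with maximum $M$. Recall that $a_m=\mathbb EM$ satisfies $a_m\le\sqrt{2\log m}$ and $a_m\sim\sqrt{2\log m}$.

**Lemma A.1.** *For real $x$, let $\pi_m(x)=\mathbb P(Z_1-x>\max_{2\le j\le m}Z_j)$. Then*
$$e^{-xa_m-x^2/2}\le m\,\pi_m(x)\le e^{-xa_m}.$$

*Proof.* A change of mean and symmetry give $m\pi_m(x)=\mathbb E\,e^{-xM-x^2/2}$. The lower bound is Jensen's inequality. The maximum is 1-Lipschitz, so Gaussian concentration gives $\mathbb Ee^{-x(M-a_m)}\le e^{x^2/2}$ (Boucheron et al., 2013, Theorem 5.5). This is the upper bound. ∎

### A.2 The index routine

Draw an infinite sequence of rewards for each option in advance, and set
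$$G_k=\inf_{j\ge1}I_k(j),\qquad \tau_k(c)=\inf\{j\ge1:I_k(j)<c\}.$$
For a set $W$ of options, $\bar\Delta_W$ is its average gap, taken to be zero if $W$ is empty.

**Lemma A.2.** *Run $\mathrm{MOSS}(\mathcal A,g)$ for $H$ trials.*

*(a) For $x>0$, $\ \mathbb P(G_k<\mu_k-x)\le1/(gx^2)$.*

*(b) For $d>0$ and $0<\eta<1$,*
$$\mathbb E\,\tau_k(\mu_k+d)\le1+\frac{2\log_+(gd^2)}{(1-\eta)^2d^2}+\frac3{\eta^2d^2}.$$

*(c) If $G_i\ge c$ for some $i\in\mathcal A$, then $N_k\le\tau_k(c)$ for all $k\in\mathcal A$. If $\sum_{k\in\mathcal A}\tau_k(c)\le H$, then $N_k\ge\tau_k(c)$ for all $k\in\mathcal A$.*

*(d) If $i,k\in\mathcal A$ and $\mu_i\ge\mu_k$, then $\mathbb EN_i\ge\mathbb EN_k$. Hence $\sum_{k\in W}\Delta_k\mathbb EN_k\le H\bar\Delta_W$ for every $W\subset\mathcal A$.*

*Proof.* (a) We use the mixture method of Robbins and Siegmund (1970). The sequence $(\mu_k-\hat\mu_{k,j})_j$ has the law of $(V(1/j))_j$, where $V$ is a standard Brownian motion. The process
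$$X(v)=\frac1g\int_0^\infty a\,e^{a(V(v)-x)-a^2v/2}\,da$$
is a nonnegative martingale with $X(0)=1/(gx^2)$. If $I_k(j)<\mu_k-x$, then $z=\sqrt j\,(V(1/j)-x)$ exceeds $\sqrt{2\log_+(g/j)}$. In that case
$$X(1/j)=\frac jg\int_0^\infty ye^{yz-y^2/2}dy\ge\frac jg\,e^{z^2/2}\ge1 .$$
The maximal inequality concludes.

(b) Let $j_0=\max\{1,\,2(1-\eta)^{-2}\log_+(gd^2)\}/d^2$. For $j\ge j_0$ we have $B_g(j)\le(1-\eta)d$, so $\mathbb P(\tau_k(\mu_k+d)>j)\le e^{-j\eta^2d^2/2}$. Summing over $j\ge0$ gives at most $1+j_0+2/(\eta d)^2$.

(c) An option whose index is below $c$ is not tried while another has index at least $c$. Both statements follow.

(d) Give the $(j+1)$-th trial of option $k$ the priority $\min_{j'\le j}I_k(j')$. First trials have infinite priority. The routine performs trials in decreasing order of priority, and finite ties between distinct options have probability zero. Fix the noise and the initial order. Raising $\mu_k$ or lowering $\mu_i$ can then only increase $N_k$. Exchanging the two means and using symmetry gives the first claim. The second is Chebyshev's sum inequality. ∎

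## B Lower bound

*Proof of Theorem 1.* Define $\Delta$ by $h\Delta^2=\ell^5$, so that $\Delta^2\le1/\ell$, and let $\varepsilon=\Delta/\lambda$. In the instance $\mu$, there are $b=\lfloor K/2\rfloor$ poor options of mean $-\Delta$, and the others have mean 0. For each poor option $k$, the instance $\mu^{(k)}$ is obtained by raising its mean to $\varepsilon$. All gaps are at most $2\Delta\le1$.

Let $\rho$ be the largest ratio $R^\pi/R^\star$ over these $b+1$ instances. We may assume $\rho\le\ell$.

**ETC on $\mu$.** Let $m=K-b+1$, $x=6\lambda/a_m$ and $n=\lceil x^2/\Delta^2\rceil\le h$. By Lemma A.1, each poor option is kept with probability at most $\pi_m(x)\le2\ell^{-6}/K$. Therefore
$$R^\star(\mu)\le b\,(n\Delta+2h\Delta\ell^{-6})\le\frac b\Delta\Big(x^2+\frac3\ell\Big)=(18+o(1))\frac{b\lambda^2}{\ell\Delta}.$$
So some poor option $k$ satisfies
$$\Delta^2\,\mathbb E_\mu N_k\le(18+o(1))\,\rho\lambda^2/\ell. \tag{1}$$
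In particular, $p=\mathbb E_\mu N_k/T=o(1)$.

**ETC on $\mu^{(k)}$.** Take $n=\lceil8\ell/\varepsilon^2\rceil\le9\ell/\varepsilon^2\le h$. The best option is missed with probability at most $Ke^{-n\varepsilon^2/4}\le1/K$. Hence
$$R^\star(\mu^{(k)})\le2\Delta(nK+h)\le19\,\ell\lambda^2K/\Delta .$$
Let $q=\mathbb E_{\mu^{(k)}}N_k/T$. Since $R^\pi(\mu^{(k)})\ge\varepsilon T(1-q)$,
$$1-q\le19\rho\lambda^3/\ell^4\le19\lambda^3/\ell^3 .$$

**Change of measure.** Suppose that two instances differ only in option $k$. Then $\mathbb E_\mu N_k$ times the Kullback–Leibler divergence between the two laws of that option is at least the Bernoulli divergence $\mathrm{kl}(p,q)$ (Garivier et al., 2019). Thus
$$\frac{(\Delta+\varepsilon)^2}2\,\mathbb E_\mu N_k\ge(1-p)\log\frac1{1-q}-\log2\ge(3-o(1))\lambda .$$
Combining this with (1) gives $\rho\ge(1-o(1))\,\ell/(3\lambda)$. ∎

*Proof of Corollary 3.* Fix a large $K$ and let $T\to\infty$. Put $p_0=1-\alpha/2$ and $s^2=p_0(1-p_0)$. In the instances above, replace each mean $\mu_k$ by the Bernoulli parameter $p_0+s\mu_k$.

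The CVaR of a Bernoulli law of parameter $p'$ is $(p'-1+\alpha)_+/\alpha$. For large $T$, all gaps are therefore multiplied by the same factor $s/\alpha$. Round the two values of $n$ up to multiples of $F$. Both tend to infinity, and $\sqrt n\Delta$ converges in each case. With probability tending to one, empirical CVaRs rank the options as sample means do. By the central limit theorem, the selection probabilities converge to the Gaussian ones.

Finally, the divergence between the two laws of option $k$ is equivalent to $(\Delta+\varepsilon)^2/2$. So the preceding proof applies, up to factors that tend to 1 as $T\to\infty$. It covers batched strategies, which are particular sequential strategies. ∎

## C Upper bound

Order the options so that $0=\Delta_1\le\dots\le\Delta_K$, and fix $n$ with $R_n=R^\star$. We call a quantity *negligible* if it is at most $o(\ell/\lambda)\,R^\star$.

### C.1 What tuned ETC must pay

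Better options have larger $P_k$, so $\sum_kP_k\Delta_k\le\sum_k\Delta_k/K$. It follows that
$$R^\star\ge n\sum_k\Delta_k\ge\sum_k\Delta_k,\qquad R^\star\ge T\sum_kP_k\Delta_k. \tag{2}$$
Set $u_k=\Delta_k\sqrt{2n\ell}$ and $w_k=u_k+u_k^2/(4\ell)$.

Raising all competitors of $k$ to the best mean can only lower $P_k$. So Lemma A.1 gives $P_k\ge e^{-w_k}/K$. Conversely, a winner must beat at least $m-1$ of the $m$ best options, so $P_k\le\pi_m(-\sqrt n\Delta_m)$. Hence
$$\sum_khe^{-w_k}\Delta_k\le R^\star,\qquad P_k\le e^{u_m}/m\quad\text{for all }k,m. \tag{3}$$

Let $U=\{k:u_k\le\lambda/2\}$. The gap of the overall winner is at least that of the winner within $U$. By Lemma A.1, each $k\in U$ wins within $U$ with probability at least $e^{-w_k}/|U|\ge1/(2\sqrt\ell\,|U|)$. This gives the first inequality below, and the definition of $U$ gives the second:
$$T\bar\Delta_U\le2\sqrt\ell\,R^\star,\qquad \frac1{\Delta_k}\le\frac{8\ell}{\lambda^2}\,n\Delta_k\quad(k\notin U). \tag{4}$$

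The next inequality is the source of the constant $1/3$.

**Lemma C.1.** *Let $\beta=\ell/\lambda^2$, $A\ge1$ and $L=\log(\beta A)$. If $\Delta_k>0$, then*
$$\frac{2\log(1+h\Delta_k^2/A)}{\Delta_k}\le2\beta he^{-w_k}\Delta_k+n\Delta_k\Big(1+\min\Big\{\frac\ell L,\frac{4\ell}{u_k}\Big\}\Big).$$

*Proof.* Write $h\Delta_k^2/A=xe^{w_k-L}$, with $x=\beta h\Delta_k^2e^{-w_k}$. Then
$$\log(1+xe^{w_k-L})\le x+(w_k-L)_+\le x+(u_k-L)_++\frac{u_k^2}{4\ell}.$$
Multiply by $2/\Delta_k=4n\ell\Delta_k/u_k^2$ and use $(u-L)_+/u^2\le\min\{1/(4L),1/u\}$. ∎

### C.2 The index routine on all options

**Lemma C.2.** *For any $0<g\le h$, the regret of $\mathrm{MOSS}(\{1,\dots,K\},g)$ over $H\le Kg$ trials is at most*
$$(2+o(1))\sum_{k\notin U}\frac{\log(1+g\Delta_k^2)}{\Delta_k}$$
*plus a negligible term.*

*Proof.* The options of $U$ cost at most $T\bar\Delta_U$ by Lemma A.2(d). This is negligible by (4).

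Let $\eta=\lambda^{-1/4}$ and $D=\mu^*-\max_iG_i$. For $k\notin U$, the event $D\le\eta\Delta_k$ implies $N_k\le\tau_k(\mu_k+(1-\eta)\Delta_k)$. Lemma A.2(b) then gives the main term, plus
$$\sum_k\Delta_k+C\eta^{-2}\sum_{k\notin U}\frac1{\Delta_k}\le\big(1+C\ell\lambda^{-3/2}\big)R^\star .$$
It remains to bound
$$\Omega=\sum_{k\notin U}\Delta_k\,\mathbb E[N_k\mathbf 1(D>\eta\Delta_k)].$$
Assume that some option is outside $U$, let $\delta$ be the smallest gap outside $U$, and let $m=\lceil K/2\rceil$.

*Case $\Delta_m\ge\eta\delta/2$.* Lemma A.2(a), applied to option 1, gives
$$\Omega\le Kg\,\mathbb E\Big[\frac D\eta\mathbf 1(D>\eta\delta)\Big]\le\frac{2K}{\eta^2\delta}.$$
By (2) and (4), $R^\star\ge nK\eta\delta/4\ge K\eta\lambda^2/(32\ell\delta)$. Hence $\Omega\le64\,\ell\lambda^{-5/4}R^\star$.

*Case $\Delta_m<\eta\delta/2$.* Fix $k\notin U$, so that $k>m$. If $g\eta^2\Delta_k^2\le8$, Lemma A.2(d) gives $\mathbb EN_k\le2g\le16/(\eta\Delta_k)^2$.

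Otherwise, note that $D>\eta\Delta_k$ forces $G_i<\mu_i-\eta\Delta_k/2$ for all $i\le m$. These events are independent, and each has probability at most $4/(g\eta^2\Delta_k^2)\le1/2$. So
$$\mathbb E[N_k\mathbf 1(D>\eta\Delta_k)]\le Kg\,\frac4{g\eta^2\Delta_k^2}\,2^{1-m}\le\frac{16}{\eta^2\Delta_k^2}.$$
In both subcases we can apply (4), which gives $\Omega\le128\,\ell\lambda^{-3/2}R^\star$. ∎

### C.3 Proof of Theorem 2

If $h<2\lambda^3$, the regret is $h\sum_k\Delta_k\le2\lambda^3R^\star$, which is negligible. Otherwise write $R^{\mathtt{StD}}=A_1+A_2+A_3$, where $A_i$ is the expected regret of step $i$. Let $\mathcal C$ be the event that the instance is declared crowded.

**Upper bounding $A_1$.** Since $g\le h/\Lambda+2\lambda^3$,
$$\log(1+g\Delta_k^2)\le\log(1+h\Delta_k^2/\Lambda)+2\lambda^3\Delta_k^2 .$$
Apply Lemma C.2, then Lemma C.1 with $A=\Lambda$. Here $L=3\lambda-10\log\lambda$. Summing with (2) and (3) gives
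$$A_1\le(1+o(1))\frac\ell{3\lambda}R^\star .$$
We now show that $A_2$ and $A_3$ are negligible.

**Upper bounding $A_2$.** Step 2 uses fresh data, so $A_2=\mathbb P(\mathcal C^c)R'$, where $R'$ is the regret of that run. Lemmas C.2 and C.1, with $A=1$ and $L=\log\beta\sim\lambda$, bound $R'$ by
$$(1+o(1))\sum_{k\notin U}n\Delta_k\min\Big\{\frac\ell L,\frac{4\ell}{u_k}\Big\} \tag{5}$$
plus a negligible term. In particular, $R'\le C(\ell/\lambda)R^\star$. Let $m=\lceil K/\lambda\rceil$ and distinguish three cases.

*(i) $u_m>\lambda^{3/2}$.* The terms $k\ge m$ of (5) total at most $C\ell\lambda^{-3/2}R^\star$. The options $k<m$ carry at most a fraction $1/\lambda$ of $\sum_k\Delta_k$. So $R'$ is negligible.

*(ii) $R^\star\ge K\sqrt h$.* Since $\log(1+h\Delta^2)/\Delta\le\sqrt h$, Lemma C.2 shows directly that $R'$ is negligible.

*(iii) Neither condition holds.* It suffices to show that $\mathbb P(\mathcal C)=1-o(1)$. By (2), $\sum_kP_k\Delta_k<1/\sqrt h$. So ETC keeps an option of $W=\{k:\Delta_k\le2/\sqrt h\}$ with probability at least $1/2$. By (3),
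$$|W|\ge Ke^{-\lambda^{3/2}}/(2\lambda)\ge2K/Q .$$

Put $d=\lambda/\sqrt g$ and $c=\mu^*+d/2$. In step 1, Lemma A.2(b) gives
$$\mathbb E\tau_k(c)\le1+Cg\lambda^{-2}\log\lambda=o(g)\quad\text{for every }k.$$
By Markov's inequality and Lemma A.2(c), with probability $1-o(1)$ every option receives at least $\tau_k(c)$ trials.

For $j\le j_1$,
$$B_g(j)-B_{g/e}(j)\ge\big(2j\log(g/j)\big)^{-1/2}\ge\frac{\lambda^{3/2}}{\sqrt{6g\log\lambda}}\ge2d .$$
Apply Lemma A.2(a) with parameter $g/e$ and $x=d$. With probability at least $1-e/\lambda^2$, a given $k\in W$ has $I_k(j)\ge\mu_k+d\ge c$ for all $j\le j_1$, and hence $\tau_k(c)>j_1$. By Markov's inequality, this holds for at least half of $W$ with probability $1-o(1)$. Thus $\mathbb P(\mathcal C)=1-o(1)$.

**Upper bounding $A_3$.** Let $\mathcal A=S\cup\{J\}$, and let $\gamma$ be the smallest gap in $\mathcal A$. We condition on step 1 and on $S$, and split $\mathcal A$ into three groups.

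*Options in $U$.* By Lemma A.2(d), they cost at most $T\bar\Delta_{U\cap S}+T\Delta_J\mathbf 1(J\in U)$. The first term has expectation at most $T\bar\Delta_U$ because $S$ is uniform. So does the second, by Lemma A.2(d) applied to step 1. This is negligible.

*Options outside $U$ with $\Delta_k>4\gamma$.* Let $i$ be the best option of $\mathcal A$. Except with probability $16/(T\Delta_k^2)$, we have $G_i\ge\mu_i-\Delta_k/4$, and then $N_k\le\tau_k(\mu_k+\Delta_k/2)$. The conditional cost of $k$ is thus at most
$$\Delta_k+C\,\frac{\ell+\log(1+h\Delta_k^2)}{\Delta_k}\le C\ell^2n\Delta_k+C\beta he^{-w_k}\Delta_k,$$
by (4) and Lemma C.1. Moreover, $\mathbb E\sum_{k\in\mathcal A}\Delta_k\le(|S|+1)\sum_k\Delta_k/K$. This group therefore costs at most $C(\ell^2/\sqrt K+\beta)R^\star$, which is negligible.

*Remaining options.* They cost at most $4T\,\mathbb E[\gamma\mathbf 1_{\mathcal C}]$. Let
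$$r=\lceil K^{3/4}\rceil,\qquad m=\lceil K/(2Q)\rceil\ge r,\qquad y=\Delta_m .$$
Independently of step 1, $S$ misses the $r$ best options with probability at most $e^{-K^{1/4}}$. Also $T\,\mathbb E\Delta_J=(h/g)A_1\le\Lambda A_1$. Therefore
$$T\,\mathbb E[\gamma\mathbf 1_{\mathcal C}]\le T\Delta_r\,\mathbb P(\mathcal C)+e^{-K^{1/4}}\Lambda A_1,$$
and the last term is negligible.

If $u_m\le\ell/8$, then (3) gives $\sum_{k<r}P_k\le2QK^{-1/8}\le1/2$. By (2), $T\Delta_r\le2R^\star$, and the proof is finished.

If $u_m>\ell/8$, then $ny^2>\ell/128$, so
$$R^\star\ge nKy/2\ge\frac{K\ell}{256\,y}. \tag{6}$$
We claim that $\mathbb P(\mathcal C)\le2\lambda^6/(gy^2)$. To prove it, we may assume $gy^2\ge\lambda^6$. Since $j_1\ge g/(2\lambda^3)$, we then have $B_g(j_1)\le y/4$.

Suppose that $\mathcal C$ holds and that $G_1\ge\mu^*-y/2$ in step 1. Then at least $K/(2Q)$ options $k\ge m$ receive a $(j_1+1)$-th trial. Each of them has $I_k(j_1)\ge G_1\ge\mu_k+y/2$, and hence $\hat\mu_{k,j_1}\ge\mu_k+y/4$. Lemma A.2(a) and Markov's inequality give
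$$\mathbb P(\mathcal C)\le\frac4{gy^2}+2\exp\Big(\lambda^2-\frac{gy^2}{64\lambda^3}\Big)\le\frac{2\lambda^6}{gy^2},$$
as claimed. Using $\Delta_r\le y$, $h/g\le\Lambda$ and (6), we obtain
$$T\Delta_r\,\mathbb P(\mathcal C)\le\frac{2\lambda^6\Lambda K}y\le\frac{512\,\ell}{\lambda^2}R^\star .$$
This is negligible, which completes the proof. ∎

## D Two options

*Proof of Theorem 4.* Assume that option 1 is the better one, and put $\theta=\Delta\sqrt T/2$. Then $Y$ is a Brownian motion with drift $\theta$. With $t=2n/T$,
$$R_n=\frac{\Delta T}2(1-\Gamma_t),\qquad \Gamma_t=(1-t)\big(2\Phi(\theta\sqrt t)-1\big).$$
Write the continuation region of `Pair` as $|y|<b(t)$, for $0<t<1$. Let $\sigma$ be the sign of $Y_\tau$, and let $f(\theta)=\mathbb E\sigma$.

Symmetry and the likelihood ratio give $\mathbb E[\sigma\mid\tau]=\tanh(\theta b(\tau))\ge0$. Completing a pair delays the decision by at most $2/T$. Hence
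$$R^{\mathtt{Pair}}\le\frac{\Delta T}2(1-\Gamma),\qquad \Gamma=\mathbb E[(1-\tau)\sigma]-\frac{2f}T. \tag{7}$$
We show that $\Gamma>\Gamma_t$ for all $t\in[0,1]$, when $T\ge200$ and $\Delta\le1$.

**The boundary.** We use the method of images (see Lerche, 1986). The process $V(v)=vY_{1/v}$ is a Brownian motion started at $\theta$. At $v=1/t$,
$$t\,\psi(Y_t/\sqrt t)=\int_0^\infty a\cosh(aV(v))\,e^{-a^2v/2}\,da. \tag{8}$$
The right side is convex in $(v,V)$, and the map $(v,V)\mapsto(1/v,V/v)$ preserves convex sets. So $b$ is concave.

With $x=z^2$, the inequality $x^2\ge3x-9/4$ gives
$$\frac{\psi(z)}{z^2}\ge\frac1x+0.85+\frac{8x}{15}>2.31 .$$
On the boundary $b^2=z^2/\psi(z)$, so $b\le0.66$.

**The error probability.** Started from any fixed point, (8) is a continuous martingale in $v$. It tends to zero by the law of the iterated logarithm, because $\psi(z)\le e^{z^2}$. Optional stopping gives
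$$\mathbb P(\tau\le t\mid Y_t=y)=t\,\psi(y/\sqrt t)\quad\text{for }|y|<b(t).$$
The density of $Y_t$ on $\{\tau>t\}$ is therefore
$$p(t,y)=e^{\theta y-\theta^2t/2}\Big(t^{-1/2}\varphi(y/\sqrt t)-\tfrac12\mathbb E|y+\sqrt tZ|\Big).$$
This expression solves $p_t=\frac12p_{yy}-\theta p_y$ for all real $y$, and it vanishes on the boundary. The density of exit through the lower boundary is the flux $\frac12p_y(t,-b(t))$, which is also the derivative in $t$ of $\int_{-\infty}^{-b(t)}p(t,y)\,dy$.

This integral tends to $-1/(2\theta^2)$ as $t\to0$. At $t=1$, an integration by parts shows that it equals
$$-e^{-\theta^2/2}\int_0^\infty ye^{-\theta y}\big(\Phi(y)-\tfrac12\big)dy=-\frac{(1-\theta^2)\Phi(-\theta)+\theta\varphi(\theta)}{\theta^2}.$$
Subtracting the two values gives $\mathbb P(\sigma=-1)=\frac12\mathbb E\min(1,Z^2/\theta^2)$. Thus
$$f(\theta)=\mathbb E(1-Z^2/\theta^2)_+=(1-\theta^{-2})(2\Phi(\theta)-1)+2\varphi(\theta)/\theta. \tag{9}$$

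**The range $0<\theta\le4.4$.** Differentiating the likelihood ratio gives $f'=\mathbb E\,b(\tau)-\theta\,\mathbb E[\tau\sigma]$. Since $x\coth x$ is increasing and $f=\mathbb E\tanh(\theta b(\tau))$, we have $\mathbb E\,b(\tau)\le0.66\coth(0.66\theta)f$. It follows that
$$\Gamma\ge F_\kappa(\theta):=(1-\kappa)f-\frac{f-\theta f'}{\theta^2}
\quad\text{whenever}\quad
\kappa\ge\frac{0.66\theta\coth(0.66\theta)-1}{\theta^2}+0.01 .$$
This lower limit on $\kappa$ decreases in $\theta$, because $(x\coth x-1)/x^2=2\sum_{j\ge1}(x^2+\pi^2j^2)^{-1}$.

Integration by parts in (9) gives
$$F_\kappa(\theta)=\int_0^1(2\Phi(\theta s)-1)\,2s(2-\kappa-2s^2)\,ds .$$
Hence
$$F_\kappa''(\theta)=-4\theta\int_0^1\varphi(\theta s)\,s^4(2-\kappa-2s^2)\,ds .$$
For $0<\kappa\le1/2$, the polynomial factor changes sign once, from positive to negative, and has positive integral. The weight $\varphi(\theta s)$ decreases in $s$. So $F_\kappa$ is concave.

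If $2\Phi(z)-1\le c_0+c_1z$ for all $z\ge0$, then
$$\max_t\Gamma_t\le H(\theta):=\max_{0\le r\le1}(1-r^2)(c_0+c_1\theta r).$$
The function $H$ is convex. For $\theta>0$, the maximum is attained at
$$r=\frac{\sqrt{c_0^2+3c_1^2\theta^2}-c_0}{3c_1\theta}.$$
We take the tangents of $2\Phi-1$ at $z=0,\ 0.8,\ 1.2,\ 1.7$, with coefficients rounded up. Evaluating the closed forms gives the following bounds.

| Interval of $\theta$ | $\kappa$ | $(c_0,c_1)$ | $F_\kappa$ at the endpoints, at least | $H$ at the endpoints, at most |
|---|---|---|---|---|
| $[0,1]$ | 0.156 | (0, 0.798) | 0, 0.321 | 0, 0.308 |
| $[1,2]$ | 0.156 | (0.113, 0.580) | 0.321, 0.549 | 0.303, 0.524 |
| $[2,3]$ | 0.141 | (0.304, 0.389) | 0.561, 0.689 | 0.522, 0.666 |
| $[3,4.4]$ | 0.128 | (0.592, 0.189) | 0.700, 0.783 | 0.695, 0.778 |

On each interval $F_\kappa-H$ is concave, so it is positive there for $\theta>0$. This proves $\Gamma>\Gamma_t$ in this range.

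**The range $\theta\ge4.4$.** Define $z>0$ by $z^2\psi(z)=\theta^2$. Then $z>1.6$, because $1.6^2\psi(1.6)<19.1<4.4^2$. Wald's identity and the concavity of $b$ give
$$\theta\,\mathbb E\tau\le\mathbb E\,b(\tau)\le b(\mathbb E\tau),$$
and therefore $\theta^2\mathbb E\tau\le z^2$. By (7) and (9),
$$\theta^2(1-\Gamma)\le1+z^2+\Delta^2/2\le z^2+\tfrac32 .$$

With $x=\theta^2t$, we have $\theta^2(1-\Gamma_t)=x+(\theta^2-x)\mathbb P(Z^2>x)$. We must show that this exceeds $z^2+\frac32$, and we may assume $x\le z^2+\frac32$. The function $x\mapsto\mathbb P(Z^2>x)$ is convex, so its tangent at $z^2$ gives
$$\mathbb P(Z^2>x)\ge\frac{\varphi(z)}z\Big(z^2-x+\frac{2z\Phi(-z)}{\varphi(z)}\Big)>\frac{\varphi(z)}z\big(z^2+\tfrac32-x\big).$$
Here we used that $2z\Phi(-z)/\varphi(z)=2\int_0^\infty e^{-y-y^2/(2z^2)}dy$ is increasing and exceeds $1.58$ at $z=1.6$. Moreover,
$$(\theta^2-x)\frac{\varphi(z)}z\ge z^2\big(\Phi(z)-\tfrac12\big)-\frac{3\varphi(z)}{2z}>1,$$
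because the middle expression is increasing and exceeds $1.03$ at $z=1.6$. Combining the last two displays gives $\Gamma>\Gamma_t$. This proves the second assertion of the theorem.

Finally, the assumptions $T\ge200$ and $\Delta\le1$ served only to absorb the term $2f/T$. Without that term, the same argument gives $\mathbb E[(1-\tau)\sigma]>\Gamma_t$ for every $\theta>0$. In (7) the term costs at most $\Delta$, which proves the first assertion. ∎
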